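# Optimal identification bounds for quantum channels of bounded Kraus rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bound of Mele and Bittel for quantum process tomography rests on a counting statement: $N$ queries can identify only $O(N^{D-1})$ channels of Kraus rank at most $k$, where $D=d_{\rm in}d_{\rm out}k$. We determine how far this statement can be improved. For fixed dimensions with $d_{\rm out}\ge2$ and every admissible $k$, the largest number of channels identifiable with average success probability $2/3$ is $\Theta(N^\gamma\log^\kappa N)$, where $\gamma=D-\frac12(k^2+\min\{k,d_{\rm in}\}^2)$. The logarithm appears exactly when $k=d_{\rm in}\ge2$. Its power is then $1$ for $d_{\rm out}\ge3$ and $\lfloor k/2\rfloor$ for $d_{\rm out}=2$. For binary measurements on $\mathbb C^d$ the answer is $\Theta(N^{d^2/2}\log^{\lfloor d/2\rfloor}N)$. These counts are attained with parallel queries and cannot be exceeded even without a definite causal order. We also give versions that are uniform in the dimensions, up to factors $e^{O(D)}$ and $e^{O(d^2)}$, respectively. For fixed dimensions, we deduce the optimal program size for $N$ channel uses at constant error. We also show that copies of the Choi state are optimal for identification, up to constants, exactly when $k>d_{\rm in}$ or $d_{\rm in}=1$.

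## I. Introduction

This paper concerns *channel identification*. One of $M$ known quantum channels is chosen uniformly at random, and a learner must name it after $N$ black-box uses. The largest $M$ for which this is possible measures how finely $N$ queries resolve a class of channels.

For states and probability distributions there is a familiar rule: a regular model with $\nu$ real parameters splits into about $N^{\nu/2}$ distinguishable cells [10, 11]. Channels need not follow it, because some of their parameters can be estimated to precision $1/N$. Which ones depends on the channel, and the set changes along singular subvarieties.

Mele and Bittel [1] proved that any $M$ channels of Kraus rank at most $k$ are identified with probability

$$p_{\rm succ}\le\frac1M\binom{N+D-1}{D-1},\qquad D=d_{\rm in}d_{\rm out}k. \tag{1}$$

Combined with a packing, this shows that their Choi-state tomography algorithm has optimal dimension dependence. They left open how far the accuracy dependence of this argument can be sharpened. The query complexity of tomography has since been settled with specially structured hard families [5–7]. For arbitrary families of Kraus rank at most $k$, however, (1) is still the best bound we know of. We therefore ask:

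> *How many channels of a given Kraus rank can $N$ queries tell apart, and do Choi states suffice to reach that number?*

We answer both parts. Throughout, $d_{\rm out}\ge2$ and $\lceil d_{\rm in}/d_{\rm out}\rceil\le k\le d_{\rm in}d_{\rm out}$. The channels of Kraus rank at most $k$ have $\nu=2D-d_{\rm in}^2-k^2$ real parameters. Put

$$\gamma=\frac{\nu+\max\{d_{\rm in}^2-k^2,0\}}2,\qquad 
\kappa=\begin{cases}\lfloor k/2\rfloor&k=d_{\rm in},\ d_{\rm out}=2,\\ 1&k=d_{\rm in}\ge2,\ d_{\rm out}\ge3,\\ 0&\text{otherwise.}\end{cases}$$

**Theorem I.1 (Channels).** *Let $Z_N=(1+N/D)^\gamma\log^\kappa(e+N/D)$. There is an absolute constant $C$ such that the following hold for every $N\ge1$.*

1. *Some family of at least $e^{-CD}Z_N$ channels of Kraus rank at most $k$ can be identified with $p_{\rm succ}\ge2/3$ by $N$ parallel queries.*
2. *For any $M$ such channels and any $N$-query strategy, even an adaptive or causally indefinite one, $p_{\rm succ}\le e^{CD}Z_N/M$.*

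Mele and Bittel also apply (1) to binary measurements. This class has $\nu=d^2$ parameters and carries a logarithmic factor in every dimension $d\ge2$.

**Theorem I.2 (Binary measurements).** *Both statements of Theorem I.1 hold for the class of binary POVMs on $\mathbb C^d$, with $D=2d^2$, $\gamma=d^2/2$ and $\kappa=\lfloor d/2\rfloor$.*

| Class | Bound from (1) | Choi states only [this work] | Arbitrary queries [this work] |
|---|---|---|---|
| $k<d_{\rm in}$ | $N^{D-1}$ | $N^{\nu/2}$ | $N^{D-k^2}$ |
| $k=d_{\rm in}$, $d_{\rm out}=2$ | $N^{D-1}$ | $N^{\nu/2}$ | $N^{\nu/2}\log^{\lfloor k/2\rfloor}N$ |
| $k=d_{\rm in}\ge2$, $d_{\rm out}\ge3$ | $N^{D-1}$ | $N^{\nu/2}$ | $N^{\nu/2}\log N$ |
| $k>d_{\rm in}$ | $N^{D-1}$ | $N^{\nu/2}$ | $N^{\nu/2}$ |
| Binary POVMs | $N^{4d^2-1}$ | $N^{d^2/2}$ | $N^{d^2/2}\log^{\lfloor d/2\rfloor}N$ |

*Table I. Number of identifiable channels for fixed dimensions. The last two columns are tight up to constant factors.*

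Thus (1) has the right exponent exactly for isometries. For qubit channels with $k=1,2,3,4$ it gives $N^3,N^7,N^{11},N^{15}$. The true orders are $N^3,\ N^4\log N,\ N^{11/2},\ N^6$.

A heuristic example shows where logarithms come from. Consider qubit measurements whose two readout-error probabilities are of order $\lambda$. About $N\lambda$ pairs of error probabilities and about $N/\lambda$ measurement axes can be resolved. Each dyadic value of $\lambda$ between $1/N$ and $1$ therefore contributes $N^2$ cells. Much of the proof goes into accounting for all such degenerations at once.

### A. Related work

The bound (1) extends a bound for unitaries [3, 4], and a related counting argument was found independently in [2]. The discrimination bounds of [5, 6] are sharper, but they apply to particular families. Chen and Oufkir [6], refining the isometry estimator of [8], show that errors inside and outside the image of an isometry scale differently. Our metric encodes this distinction.

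The closest work on our question is by Yang, Chiribella and Hayashi [9]. They lower bound the communication cost of $N$ channel uses through a single estimation rate for the whole family. They match the leading term for regular families whose Choi operators have fixed support. Our classes mix two rates and contain singular points.

The value of $\gamma$ can be guessed at a generic channel from the Kraus-span criterion for Heisenberg scaling [12]. That local criterion does not control the singular points, which determine $\kappa$. The critical value $k=d_{\rm in}$ is Choi's bound on the rank of an extreme channel [13]. Logarithmic factors caused by singularities also occur in classical learning theory [14].

Several tools are borrowed. The integral kernels are classical [15], and our metric is a matrix version of the non-isotropic metric on the complex sphere [16]. The same operator norm appears in channel metrology [17]. The probe weights are those of maximum-likelihood covariant estimation [18]. The removal of the environment follows the local-test and random-dilation idea of [2, 5, 19].

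### B. Our identification scheme and its optimality

We compare Stinespring isometries by $\rho(V,W)=\|I-V^\dagger W\|$, and channels by minimizing $\rho$ over dilations.

*Proof sketch of Theorems I.1 and I.2.* Let $\eta=D/(N+D)$. The first step shows that the number of identifiable channels equals the packing number at scale $\eta$, up to $e^{O(D)}$. Both directions use the Poisson kernel of the matrix ball. A parallel experiment samples from this kernel, up to environment unitaries. Conversely, its mean-value property bounds the statistics of every $N$-query experiment.

The second step computes the packing number. It is governed by the probability that a random environment unitary moves a random isometry by at most $\eta$. We bound this probability by an integral over the eigenvalues of two random matrices. A dyadic decomposition reduces the integral to a small integer quadratic program. Its minimum gives $\gamma$, and its number of minimizers bounds $\kappa$. For qubit outputs this bound is too large, and a Cauchy determinant exposes the missing cancellation. Explicit constructions give the matching lower bounds. Full proofs are in Sections II–IV.

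### C. Applications: programs, Choi states and packing arguments

**Corollary I.3.** *Fix the dimensions, take either class above, and let $N\to\infty$. Constants may depend on the dimensions.*

1. *The largest mutual information between a random channel of the class and the outcome of an $N$-query strategy is $\gamma\log N+\kappa\log\log N+O(1)$.*
2. *The least $L$ such that $L$ times one mixture of tensor powers of channels dominates every $\Lambda^{\otimes N}$ from the class, in the completely positive order, is $\Theta(N^\gamma\log^\kappa N)$.*
3. *The least dimension of a program from which a fixed device implements $\Lambda^{\otimes N}$, with error $\frac12\|\cdot\|_\diamond\le\frac13$ for every $\Lambda$ in the class, is $\Theta(N^\gamma\log^\kappa N)$. A classical program attains it.*
4. *The largest number of channels identifiable from $N$ copies of the Choi state is $\Theta(N^{\nu/2})$.*

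Item 2 is an optimal postselection inequality, in the spirit of [20], for tensor powers of channels. Item 4 marks the limit of the Choi-state approach of [1]: for channels of rank at most $k$, it is optimal for identification exactly when $k>d_{\rm in}$ or $d_{\rm in}=1$.

**Corollary I.4 (Limit of the counting argument).** *Fix the dimensions and $k$. As $\varepsilon\to0$, the number of identifiable channels first reaches the size of a largest diamond-norm $\varepsilon$-packing at*

$$N=\Theta\big(\varepsilon^{-\nu/\gamma}\log^{-\kappa/\gamma}(1/\varepsilon)\big).$$

This is the best tomography lower bound obtainable from a packing and an identification bound valid for all families. The exponent obtained in [1] is $\nu/(2D-2)$. The true exponent is $1$ if $kd_{\rm out}=d_{\rm in}$ and $2$ otherwise [6]. So the counting argument can be made tight in $\varepsilon$ if $k>d_{\rm in}$ or $kd_{\rm out}=d_{\rm in}$. It cannot if $d_{\rm in}\ge2$ and $d_{\rm in}/d_{\rm out}<k\le d_{\rm in}$.

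### D. Discussion and open problems

Identification and diamond-norm tomography change behaviour at different ranks. Tomography loses Heisenberg scaling once $kd_{\rm out}>d_{\rm in}$, while identification keeps a polynomial advantage over Choi states for all $k<d_{\rm in}$.

Our bounds leave a factor $e^{O(D)}$ undetermined, so they say little when $N\ll D$. They also leave open the leading constants, and whether adaptivity changes them. We make no claim about computational efficiency.

---

# Supplemental Material

## II. Preliminaries and technical tools

### A. Notation

Write $a=d_{\rm in}$ and $b=d_{\rm out}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $z_\pm=\max\{\pm z,0\}$. Let $\mathsf S=\{V\in\mathbb C^{n\times a}:V^\dagger V=I\}$, with Haar probability measure $dV$. We treat two models together.

* **(C)** Here $n=bk$, $\Lambda_V(\sigma)=\operatorname{tr}_{\mathbb C^k}V\sigma V^\dagger$ and $K=I_b\otimes U(k)$.
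* **(M)** Here $a=d$, $n=2a$, and $V$ consists of two square blocks $V_0,V_1$. We set $\Lambda_V(\sigma)=\sum_i\operatorname{tr}(V_i\sigma V_i^\dagger)|i\rangle\langle i|$ and $K=U(a)\oplus U(a)$.

These give all channels of Kraus rank at most $k$ and all binary measurements, respectively. In both models $D=na$, $a^2\le D$ and $\dim K\le D$. Moreover, $\Lambda_V=\Lambda_W$ exactly when $W\in KV$.

The letters $c,C$ denote positive absolute constants that may change between lines. We write $A\asymp B$ for $cB\le A\le CB$. **We write $A\lesssim B$ for $A\le e^{CD}B$, and $A\approx B$ if also $B\lesssim A$.**

Let $J(\Lambda)$ be the unnormalized Choi operator. An $N$-query *strategy* is a finite family $T_o\ge0$ such that the outcome probabilities $\operatorname{tr}[T_oJ(\Lambda)^{\otimes N}]$ sum to one for every channel $\Lambda$. This covers parallel, adaptive and causally indefinite strategies [4].

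### B. Random matrices

Let $\Delta(x)=\prod_{i<j}(x_i-x_j)$. We use four standard facts; see [21] for the first and [22] for the others.

* **(F1)** An operator-norm ball of radius $t\le1$ has Haar measure at least $(ct)^{m^2}$ in $U(m)$, and at least $(ct)^{2a(n-a)}$ among rank-$a$ projectors on $\mathbb C^n$.
* **(F2)** The randomly ordered eigenphases of a Haar unitary in $U(m)$ have density $|\Delta(e^{\mathrm i\theta})|^2/(m!(2\pi)^m)$. Lebesgue measure on Hermitian matrices induces a multiple of $\Delta(x)^2dx$ on the eigenvalues.
* **(F3)** Let $G\in\mathbb C^{n\times a}$ have independent centred complex Gaussian entries of variance $1/n$. Then $G=V|G|$, with $V$ Haar and independent of $|G|$, and $\Pr[\|G\|\le C]\ge1/2$. We normalize Lebesgue measure, $\mathrm{Leb}$, so that $G$ has density $e^{-n\|G\|_2^2}$.
* **(F4)** Let $n=n_++n_-$ with $n_\pm\ge a$, and let $V$ be Haar. Then $B=V^\dagger(I_{n_+}\oplus0)V$ has density proportional to $\det(B)^{n_+-a}\det(I-B)^{n_--a}$ on $0\le B\le I$.

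For a list of positive numbers $\tau$, put $\Pi(\tau)=\prod_{j,j'}\max\{\tau_j,\tau_{j'}\}$, with the product over all ordered pairs.

**Lemma II.1 (Boxes).** *Let $m^2\le D$, and let $I_j\subseteq[-C\tau_j,C\tau_j]$, $j\le m$, be intervals of length at least $c\tau_j$. Then $\int_{\prod I_j}\Delta(x)^2dx\approx\Pi(\tau)$. The eigenphases of a Haar unitary in $U(m)$ lie in this box with probability $\lesssim\Pi(\tau)$. The probability is $\approx\Pi(\tau)$ if every $I_j\subseteq[-1,1]$.*

*Proof.* The upper bound follows from $|x_j-x_{j'}|\le2C\max\{\tau_j,\tau_{j'}\}$. If $x$ is uniform on an interval of length $\lambda$, then $\mathbb E\log|x-x'|\ge\log(\lambda/2e)$ for every $x'$. Apply this to the variable with the larger $\tau$ in each pair. Jensen's inequality gives the lower bound. The statements about eigenphases follow from (F2). ∎

### C. The Poisson kernel

Fix $0<\eta<1$, put $r=1-\eta$, and define

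$$P(V,W)=\frac{(1-r^2)^D}{|\det(I-rV^\dagger W)|^{2n}},\qquad V,W\in\mathsf S.$$

This kernel is symmetric and invariant under a common left unitary. We derive its classical mean-value property [15] in a form that also gives a measurement.

Let $\lambda$ range over partitions of $m$ with at most $a$ rows. Let $f_\lambda$ and $d_\lambda(n)$ be the dimensions of the corresponding irreducible representations of $S_m$ and $U(n)$. Let $\mathsf P_\lambda$ be the isotypic projector on $(\mathbb C^a)^{\otimes m}$. For $Z\in\mathbb C^{n\times a}$, set

$$R_m=\sum_\lambda\sqrt{d_\lambda(n)/f_\lambda}\;\mathsf P_\lambda,\qquad e_m(Z)=(I\otimes R_m)|Z\rangle\!\rangle^{\otimes m}\in\mathrm{Sym}^m(\mathbb C^n\otimes\mathbb C^a).$$

**Lemma II.2.** *The operator $\int e_m(W)e_m(W)^\dagger dW$ is the identity on $\mathrm{Sym}^m$. For $\|Z\|<1$ and $W\in\mathsf S$,*

$$\sum_{m\ge0}\langle e_m(W),e_m(Z)\rangle=\det(I-W^\dagger Z)^{-n}. \tag{2}$$

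*If $f$ is a uniform limit of holomorphic polynomials on $\{\|Z\|\le1\}$, then*

$$\int P(V,W)f(W)\,dW=f(rV). \tag{3}$$

*Proof.* The projectors $I\otimes\mathsf P_\lambda$ split $\mathrm{Sym}^m$ into inequivalent irreducible representations of $U(n)\times U(a)$, of dimensions $d_\lambda(n)d_\lambda(a)$. The integral commutes with this group. Its trace on block $\lambda$ is $(d_\lambda(n)/f_\lambda)\operatorname{tr}\mathsf P_\lambda=d_\lambda(n)d_\lambda(a)$. By Schur's lemma it is the identity.

Next, $\langle e_m(W),e_m(Z)\rangle=\sum_\lambda d_\lambda(n)\chi_\lambda(W^\dagger Z)$, where $\chi_\lambda$ is the Schur polynomial. So (2) is the Cauchy identity.

Every homogeneous polynomial of degree $m$ has the form $\langle\xi,e_m(Z)\rangle$, and different degrees are orthogonal on $\mathsf S$. Hence $\int\det(I-W^\dagger Z)^{-n}f(W)\,dW=f(Z)$ for polynomials, and so for their uniform limits. Apply this at $Z=rV$ to the function $f(W)\det(I-rV^\dagger W)^{-n}$ to obtain (3). ∎

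### D. A non-isotropic metric

Let $\rho(V,W)=\|I-V^\dagger W\|$ and $B(V,t)=\{W:\rho(V,W)\le t\}$. The measure $w(t)$ of this ball does not depend on $V$.

**Lemma II.3.**

1. *$\sqrt\rho$ is a metric, and $\|V-W\|^2\le2\rho(V,W)$.*
2. *If $\rho(V,V')\le\eta$, then $P(V,W)\le9^DP(V',W)$ for all $W$.*
3. *$w(t)\approx t^D$ for $0<t\le C$.*

*Proof.* 1. The norm bound follows from $(V-W)^\dagger(V-W)=2\operatorname{Re}(I-V^\dagger W)$. The triangle inequality then follows from

$$I-V^\dagger W=(I-V^\dagger X)+(I-X^\dagger W)-(V-X)^\dagger(W-X).$$

2. Put $A=I-rV^\dagger W$ and $A'=I-rV'^\dagger W$. For a unit vector $\xi$, let $z=\|(W-V)\xi\|$. Then

$$\|A\xi\|\ge\operatorname{Re}\langle\xi,A\xi\rangle=\eta+rz^2/2\ge\max\{\eta,\sqrt{2r\eta}\,z\}.$$

Since $A'-A=r(V-V')^\dagger(W-V)+r(I-V'^\dagger V)$, we get $\|(A'-A)\xi\|\le r\sqrt{2\eta}\,z+r\eta\le2\|A\xi\|$. Thus $\|A'A^{-1}\|\le3$, and $|\det A'|\le3^a|\det A|$.

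3. It suffices to consider $t=\eta<1$. On $B(V,\eta)$, item 2 gives $P(V,W)\ge9^{-D}P(W,W)\ge(9\eta)^{-D}$. Since $P(V,\cdot)$ integrates to one, $w(\eta)\le(9\eta)^D$.

For the lower bound, write $V^\dagger W=O|V^\dagger W|$. By left invariance, $O$ is Haar in $U(a)$ and independent of $|V^\dagger W|$. If $\|VV^\dagger-WW^\dagger\|\le\sqrt{\eta/2}$, then $|V^\dagger W|\ge1-\eta/2$. The latter inequality and $\|O-I\|\le\eta/2$ together imply $\rho(V,W)\le\eta$. By (F1), $w(\eta)\ge(c\sqrt\eta)^{2a(n-a)}(c\eta)^{a^2}\gtrsim\eta^D$. ∎

For channels, set $\rho(\Lambda_V,\Lambda_W)=\min_{U\in K}\rho(V,UW)$. Let $\mathcal N_{\mathcal C}(t)$ be the largest size of a *$t$-packing* of a class $\mathcal C$, meaning a subset with all pairwise distances greater than $t$. A largest $t$-packing comes within distance $t$ of every channel in $\mathcal C$. For any $t$-packing $\{\Lambda_{V_j}\}$, the *tubes* $K\cdot B(V_j,t/4)$ are disjoint.

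## III. An optimal algorithm for identifying channels

Let $\mathcal C$ be any nonempty class of channels in model (C) or (M). We use the following quantities.

* $M_N$ is the largest number of channels in $\mathcal C$ identifiable with $p_{\rm succ}\ge2/3$, and $M_N^{\rm par}$ is its analogue for parallel strategies.
* $I_N$ is the supremum of the mutual information between channel and outcome, over finitely supported priors on $\mathcal C$ and all strategies.
* $L_N$ is the infimum of all $L$ for which some probability measure $\mu$ on channels satisfies $J(\Lambda)^{\otimes N}\le L\int J(\Gamma)^{\otimes N}d\mu(\Gamma)$ for every $\Lambda\in\mathcal C$.

**Theorem III.1.** *For $\eta=D/(N+D)$,*

$$M_N^{\rm par}\approx M_N\approx e^{I_N}\approx L_N\approx\mathcal N_{\mathcal C}(\eta).$$

*Moreover, $p_{\rm succ}\le L_N/M$ for any $M$ channels in $\mathcal C$ and any strategy.*

### A. The protocol

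By Lemma II.2, $E_m(W)=\int_Ke_m(UW)e_m(UW)^\dagger dU$ is a POVM density on $\mathrm{Sym}^m$.

**Lemma III.2.** *On states in $\mathrm{Sym}^m$, the POVM $E_m$ can be implemented on the channel outputs and the references alone.*

*Proof.* Let $\mathcal B$ be the $*$-algebra spanned by $K\otimes I_a$, and let $\mathcal A$ be its commutant. In both models $\mathcal A$ consists of the observables of one channel output and its reference, with the output classical in (M).

The operators $U^{\otimes m}$, $U\in K$, span the permutation-invariant part of $\mathcal B^{\otimes m}$. Indeed, tensor powers span the symmetric tensors, and a polynomial on $\mathcal B$ that vanishes on its unitary group is zero. Their commutant therefore consists of the sums $\sum_\pi A_\pi\pi$, with $A_\pi\in\mathcal A^{\otimes m}$ and $\pi\in S_m$. The compression of such a sum to $\mathrm{Sym}^m$ equals the restriction of the permutation average of $\sum_\pi A_\pi$.

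So restriction to $\mathrm{Sym}^m$ is a surjective $*$-homomorphism from the permutation-invariant part of $\mathcal A^{\otimes m}$ onto the commutant of $K$ on $\mathrm{Sym}^m$. In finite dimensions it identifies the target with a direct summand of the domain. Lift $E_m$ to that summand. The complementary projector completes the POVM and vanishes on $\mathrm{Sym}^m$. ∎

By (2), $\|e_m(V)\|^2=h_m:=\binom{m+D-1}{m}$ for all $V\in\mathsf S$.

> **Algorithm 1** (with $r=N/(N+D)$).
> 1. Draw $m$ with probability $(1-r^2)^Dh_mr^{2m}$, conditioned on $m\le N$.
> 2. Prepare $h_m^{-1/2}(I\otimes R_m)|I_a\rangle\!\rangle^{\otimes m}$ and send its $m$ input registers through the channel in parallel.
> 3. Measure $E_m$ using Lemma III.2, and return the outcome $W$.

With the environments included, the state after step 2 is $e_m(V)/\sqrt{h_m}$. Without the conditioning in step 1, the outcome would have density

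$$(1-r^2)^D\int_K\sum_mr^{2m}|\langle e_m(UW),e_m(V)\rangle|^2dU=\int_KP(V,UW)\,dU. \tag{4}$$

The equality follows from (2) and Parseval's identity, because $K$ contains all global phases. The unconditioned mean of $m$ is $Dr^2/(1-r^2)\le N/2$. Hence the conditioning event has probability at least $1/2$.

### B. Proof of Theorem III.1

Fix a largest $\eta$-packing $\Lambda_{V_1},\dots,\Lambda_{V_{\mathcal N}}$ of $\mathcal C$.

*Achievability.* Define

$$q_j(W)=\int_{K\cdot B(V_j,\eta/4)}P(V,W)\,dV.$$

These functions are $K$-invariant, and $\sum_jq_j\le1$ because the tubes are disjoint. Lemma II.3 gives $q_j(W)\gtrsim\eta^DP(V_j,W)$. Applying (3) to $f(W)=\operatorname{tr}\log(I-rV_j^\dagger W)$ and taking real parts gives

$$\int P(V_j,W)\log P(V_j,W)\,dW=-D\log(1-r^2)\ge-D\log(2\eta).$$

Thus $-\log q_j(W)$ has mean $O(D)$ under (4) with $V=V_j$. It is nonnegative, so the conditioning at most doubles its mean. When Algorithm 1 is run on channel $j$, we therefore have

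$$\mathbb E[-\log q_j(W)]\le C_1D \tag{5}$$

for an absolute constant $C_1$. For uniform $j$, this bounds the conditional entropy of $j$ given $W$. Approximating $W$ by finite partitions gives $I_N\ge\log\mathcal N-C_1D$.

The list $\{j:q_j(W)\ge e^{-6C_1D}\}$ has at most $\mathcal L=e^{6C_1D}$ elements. By (5) and Markov's inequality, it contains the true label with probability at least $5/6$. Choose a uniformly random subfamily of size $M=\lceil\mathcal N/(6\mathcal L)\rceil$, and decode to a list element in that subfamily. The case $M=1$ is trivial. Otherwise, the probability that the list contains both the true label and another label of the subfamily is at most $(M-1)(\mathcal L-1)/(\mathcal N-1)\le1/6$. Some subfamily thus has $p_{\rm succ}\ge2/3$, and $M_N^{\rm par}\gtrsim\mathcal N$.

*Converse.* By (3), the vector $|W\rangle\!\rangle^{\otimes N}$ has mean $r^N|V\rangle\!\rangle^{\otimes N}$ under $P(V,W)\,dW$. Its covariance matrix is positive. Applying the completely positive map that sends $|W\rangle\!\rangle\langle\!\langle W|$ to $J(\Lambda_W)$, we obtain

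$$r^{2N}J(\Lambda_V)^{\otimes N}\le\int P(V,W)J(\Lambda_W)^{\otimes N}dW.$$

Every channel in $\mathcal C$ has a dilation $V$ with $\rho(V,V_j)\le\eta$ for some $j$. For this dilation, $P(V,W)\le9^D\sum_jP(V_j,W)$. Since $r^{-2N}\le e^{2D}$, we get $L_N\le(9e^2)^D\mathcal N$.

Finally, any $L$ and $\mu$ as in the definition of $L_N$ give $\Pr[o\mid\Lambda]\le L\bar p(o)$, where $\bar p(o)=\int\Pr[o\mid\Gamma]\,d\mu(\Gamma)$ is a probability distribution. Summing over the correct answers gives $p_{\rm succ}\le L/M$. The relative entropy of each outcome distribution to $\bar p$ is at most $\log L$, so $I_N\le\log L$. ∎

## IV. Counting channels and measurements

From now on $\mathcal C$ is the whole class in (C) or (M), and $\mathcal N=\mathcal N_{\mathcal C}$.

### A. Reduction to a return probability

For a unitary $U$ on $\mathbb C^n$, define

$$Q_\eta(U)=\Pr_V[\|V^\dagger(I-U)V\|\le\eta],\qquad p(\eta)=\int_KQ_\eta(U)\,dU.$$

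**Lemma IV.1.** *For $0<\eta\le C$, we have $\mathcal N(\eta)\approx\eta^{-D}p(\eta)$. For each absolute constant $A\ge1$, we also have $\mathcal N(A\eta)\approx\mathcal N(\eta)$ and $p(A\eta)\approx p(\eta)$.*

*Proof.* Let $\phi(W)=\Pr_U[\rho(W,UW)\le\eta]$, so that $p(\eta)=\int\phi$. For every $V$ and $t$, invariance gives

$$w(t)=\int\Pr_U[UW\in B(V,t)]\,dW.$$

If both $U_0W$ and $UW$ lie in $B(V,\eta/4)$, then $\rho(W,U_0^\dagger UW)\le\eta$. Hence $w(\eta/4)\le\int_{K\cdot B(V,\eta/4)}\phi$.

If $U_0W\in B(V,\eta)$ and $\rho(W,UW)\le\eta$, then $U_0UW\in B(V,4\eta)$. Hence $\int_{K\cdot B(V,\eta)}\phi\le w(4\eta)$.

Summing both inequalities over a largest packing gives

$$\mathcal N(\eta)w(\eta/4)\le p(\eta)\le\mathcal N(\eta)w(4\eta).$$

For the second claim, assign each point of an $\eta$-packing to a point of a largest $A\eta$-packing, and choose its dilation within $A\eta$ of that point's dilation. The balls of radius $\eta/4$ around the dilations assigned to one point are disjoint and lie in a ball of radius $4A\eta$. So $\mathcal N(\eta)\le\mathcal N(A\eta)\,w(4A\eta)/w(\eta/4)$. ∎

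We may therefore take $s=2^{-\ell}$ and $\eta=s^2$, with $\ell\ge1$ an integer.

**Proposition IV.2.** *In model (C), $p(\eta)\approx s^{k^2+\min\{a,k\}^2}\ell^\kappa$. In model (M), $p(\eta)\approx s^{3a^2}\ell^{\lfloor a/2\rfloor}$.*

*Proof of Theorems I.1 and I.2 from Proposition IV.2.* Choose $\ell$ with $4^\ell\asymp1+N/D$, so that $\ell\asymp\log(e+N/D)$. Since $\gamma,\kappa\le D$, Lemma IV.1 and Proposition IV.2 give $\mathcal N(D/(N+D))\approx Z_N$. Now apply Theorem III.1. ∎

The rest of this section proves the proposition. If $a=k=1$ in (C), then $K$ consists of phases and $p(\eta)\asymp\eta$. We exclude this case below. We write $U=e^{\mathrm i\Theta}$ in an eigenbasis, with eigenphases in $(-\pi,\pi]$.

### B. Upper bounds on the return probability

The *scale* $v(\theta)$ is the largest integer $v\le\ell$ with $|\theta|\le\pi s2^{-v}$. It lies in $[-\ell,\ell]$. If $v<\ell$, then $|\theta|>\frac\pi2s2^{-v}$.

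Let $X$ be an $a\times a$ Hermitian matrix with density proportional to $e^{-n\operatorname{tr}X^2}$ and eigenvalues $x_i$. For $y\in\mathbb R^n$ and $Y=\operatorname{diag}(y)$, put

$$\Phi(y)=\mathbb E_G\exp\Big(-\frac{n}{4s^2}\|G^\dagger YG\|_2^2\Big)=\mathbb E_X\prod_{i\le a,\,j\le n}\frac1{1+\mathrm ix_iy_j/s}. \tag{6}$$

To check the equality, write $e^{-n\operatorname{tr}H^2/4}=\mathbb E_Xe^{-\mathrm in\operatorname{tr}XH}$, diagonalize $X$, and integrate the independent exponential variables $n|G_{ji}|^2$. The normalization of the eigenvalue density is at least $e^{-D}\int_{[0,1]^a}\Delta^2\gtrsim1$, by Lemma II.1. Therefore

$$\text{the density of }(x_1,\dots,x_a)\text{ is }\lesssim\Delta(x)^2e^{-n\sum x_i^2}. \tag{7}$$

**Lemma IV.3.** *Let $U$ have nonzero eigenphases $\theta_j$ with scales $v_j$, $j\le n$. Suppose $y_j$ has the sign of $\theta_j$ and $2^{-|v_j|}\le|y_j|\le2^{1-|v_j|}$. Then*

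$$Q_\eta(U)\lesssim2^{-2a\sum_j(v_j)_-}\,\Phi(y).$$

*Proof.* Define a positive diagonal matrix $g$ as follows. If $|v_j|<\ell$, set $g_j^2=sy_j/\sin\theta_j$. If $v_j=\ell$, set $g_j=1$. If $v_j=-\ell$, set $g_j=s$. In each of the three cases,

$$g_j\asymp2^{-(v_j)_-},\qquad g_j^{-2}\le C\Big(1+\frac{1-\cos\theta_j}\eta\Big),\qquad|sg_j^{-2}y_j-\sin\theta_j|\le C(\eta+1-\cos\theta_j).$$

On the event defining $Q_\eta(U)$, we have $V^\dagger(I-\cos\Theta)V\le\eta$ and $\|V^\dagger\sin\Theta\,V\|\le\eta$. It follows that $\|g^{-1}V\|\le C$ and $\|V^\dagger g^{-1}Yg^{-1}V\|\le Cs$.

By (F3), with probability at least $Q_\eta(U)/2$ the matrix $g^{-1}G$ lies in

$$\Omega=\{Z:\|Z\|\le C,\ \|Z^\dagger YZ\|\le Cs\}.$$

Hence $Q_\eta(U)\le2\,\mathrm{Leb}(g\Omega)=2(\det g)^{2a}\mathrm{Leb}(\Omega)$. On $\Omega$, both the Gaussian density and the exponential in (6) are $\gtrsim1$. So $\mathrm{Leb}(\Omega)\lesssim\Phi(y)$. ∎

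We now introduce the quadratic programs. In (C), let

$$F=\alpha^2+\beta^2+\omega^2+2(ab-k)\omega+b(a-\alpha)(k-\beta-\omega),$$

on nonnegative integers with $\alpha\le a$ and $\beta+\omega\le k$. In (M), let

$$F=\alpha^2+\sum_{i=0,1}\big[\beta_i^2+\omega_i^2+(a-\alpha)(a-\beta_i-\omega_i)\big],$$

on nonnegative integers with $\alpha\le a$ and $\beta_i+\omega_i\le a$.

**Lemma IV.4.** *If the minimum $F_*$ of $F$ is attained at $\mu$ points, then $p(\eta)\lesssim s^{\dim K+F_*}\ell^{\mu-1}$.*

*Proof.* Let $u_i\in\{0,\dots,\ell\}$ be the largest integer $u\le\ell$ with $\min\{|x_i|,1\}\le2^{-u}$. Then $|x_i|\le2^{-u_i}(1+|x_i|)$, so

$$\Delta(x)^2\lesssim2^{-\sum_{i\ne i'}\min\{u_i,u_{i'}\}}\prod_i(1+|x_i|)^{2a}.$$

The integral of $(1+|x|)^{2a}e^{-nx^2}$ over the points with a given $u$ is at most $Ce^a2^{-u}$. By (7), a given vector $u$ thus has probability $\lesssim2^{-\sum_{i,i'}\min\{u_i,u_{i'}\}}$. For $y$ as in Lemma IV.3, we also have $|1+\mathrm ix_iy_j/s|\ge\frac12\,2^{(\ell-u_i-|v_j|)_+}$.

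In (C), the $k$ eigenphases of the environment unitary each occur $b$ times. Lemmas II.1 and IV.3 and equation (6) give

$$p(\eta)\lesssim\sum_{u,v}\Pi(s2^{-v})\;2^{-\sum_{i,i'}\min\{u_i,u_{i'}\}-2ab\sum_j(v_j)_--b\sum_{i,j}(\ell-u_i-|v_j|)_+},$$

where now $j\le k$. For $t=1,\dots,\ell$, put

$$\alpha_t=\#\{i:u_i>\ell-t\},\qquad\beta_t=\#\{j:v_j\ge t\},\qquad\omega_t=\#\{j:v_j\le-t\}.$$

Counting level by level gives

$$\Pi(s2^{-v})=s^{k^2}2^{-\sum_t(\beta_t^2+\omega_t^2-2k\omega_t)}. \tag{8}$$

In the same way, $\sum_{i,i'}\min\{u_i,u_{i'}\}=\sum_t\alpha_t^2$, $\ \sum_j(v_j)_-=\sum_t\omega_t$, and

$$\sum_{i,j}(\ell-u_i-|v_j|)_+=\sum_t(a-\alpha_t)(k-\beta_t-\omega_t).$$

Therefore

$$p(\eta)\lesssim s^{\dim K}\sum_{u,v}2^{-\sum_tF(\alpha_t,\beta_t,\omega_t)}. \tag{9}$$

In (M) there are two independent blocks, each with $a$ eigenphases of multiplicity one. The same calculation gives (9) with one pair $(\beta,\omega)$ per block.

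The sequence of points $(\alpha_t,\beta_t,\omega_t)$ determines $u$ and $v$ up to permutations, of which there are $\lesssim1$. Each coordinate is monotone in $t$. So the sequence never returns to a point it has left, and it moves at most $a+k$ times in (C) and $3a$ times in (M). The number of possible ordered lists of visited points is thus $\lesssim1$.

Fix such a list, extract the factor $2^{-\ell F_*}=s^{F_*}$, and sum over the times spent at its points. A point that is not a minimizer has $F\ge F_*+1$ and contributes at most $\sum_{j\ge1}2^{-j}=1$. Once those times are fixed, the times at the minimizers have a prescribed sum, which leaves at most $\ell^{\mu-1}$ choices. ∎

**Solving the program in (M).** With $z=(a-\alpha)/2$, completing squares gives

$$F=a^2+\sum_{i=0,1}\big[(\beta_i-z)^2+(\omega_i-z)^2\big].$$

So $F_*=a^2$, with one minimizer for each integer $0\le z\le a/2$. This proves the upper bound in Proposition IV.2 for (M).

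**Solving the program in (C).** Put $m=\min\{a,k-\omega\}$. If $\max\{\alpha,\beta\}\ge m$, then $\alpha^2+\beta^2\ge m^2$. Otherwise,

$$\alpha^2+\beta^2+b(a-\alpha)(k-\omega-\beta)\ge\alpha^2+\beta^2+2(m-\alpha)(m-\beta)=m^2+(m-\alpha-\beta)^2,$$

and the inequality is strict unless $b=2$ and $a=k-\omega$. In all cases,

$$F\ge\min\{a,k-\omega\}^2+\omega^2+2(ab-k)\omega.$$

When $\omega$ increases by one, with $j=k-\omega$, the right side changes by $2(ab-j)+1-(2j-1)\mathbf 1_{j\le a}$. This is positive because $j\le ab$ and $b\ge2$. Hence $F\ge\min\{a,k\}^2$, with equality only if $\omega=0$.

Equality holds at $(\alpha,\beta)=(a,0)$ when $a\le k$, and at $(0,k)$ when $k\le a$. Unless $b=2$ and $k=a$, there are no other minimizers: equality forces $(\alpha,\beta)\in\{(m,0),(0,m)\}$ and $(a-\alpha)(k-\beta)=0$. This proves the upper bound in (C), except for $b=2$, $k=a$.

### C. Qubit outputs at the critical rank

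Let $b=2$ and $k=a$. Here Lemma IV.4 gives only $\ell^a$, so we must keep the phases in (6). Write $\Phi(y)$ for $y\in\mathbb R^a$, with each entry used twice.

Fix the signs and scales of the $a$ eigenphases, and let $\mathcal R$ be the box of vectors $y$ allowed in Lemma IV.3. By that lemma and (8), this choice contributes to $p(\eta)$ an amount

$$\lesssim s^{a^2}2^{-\sum_t(\beta_t^2+\omega_t^2+2a\omega_t)}\inf_{\mathcal R}\Phi.$$

Since $\beta_t\le a$, the power of two is at most $2^{-\sum_t(\beta_t+\omega_t)^2}=\Pi(2^{-|v|})$. By Lemma II.1, this is $\approx\int_{\mathcal R}\Delta^2$. Distinct boxes have disjoint interiors in $[-2,2]^a$, and each arises from at most $2^a$ choices. Since $\Phi\ge0$,

$$p(\eta)\lesssim s^{a^2}\int_{[-2,2]^a}\Delta(y)^2\Phi(y)\,dy. \tag{10}$$

Let $A:L^2[-2,2]\to L^2(\mathbb R)$ have kernel $A(x,y)=e^{-nx^2/2}/(1+\mathrm ixy/s)$. The Cauchy determinant formula gives

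$$\frac{\Delta(x)^2\Delta(y)^2e^{-n\sum x_i^2}}{\prod_{i,j}(1+\mathrm ix_iy_j/s)^2}=\pm s^{a(a-1)}\det[A(x_i,y_j)]^2,$$

with a sign depending only on $a$. Expanding the two determinants and integrating gives

$$\iint\det[A(x_i,y_j)]^2dx\,dy=a!\sum_{\pi\in S_a}\operatorname{sgn}(\pi)\prod_{\text{cycles }\zeta\text{ of }\pi}\operatorname{tr}(AA^{\mathsf T})^{|\zeta|}, \tag{11}$$

where $A^{\mathsf T}$ is the transpose without conjugation.

We bound these traces. First,

$$\|A\|_2^2\le\int e^{-x^2}\min\{4,\pi s/|x|\}\,dx\le Cs\ell.$$

Next, $|A(x,y)|\le\sqrt2/(1+|xy|/s)$, and

$$\int_{\mathbb R}\frac{|y|^{-1/2}}{1+|xy|/s}\,dy=2\pi\sqrt s\,|x|^{-1/2}.$$

Schur's test therefore gives $\|A\|\le C\sqrt s$. For $j\ge2$, it follows that

$$|\operatorname{tr}(AA^{\mathsf T})^j|\le\|A\|_2^2\|A\|^{2j-2}\le(Cs)^j\ell.$$

For $j=1$ the logarithm cancels:

$$\operatorname{tr}AA^{\mathsf T}=\int e^{-nx^2}\int_{-2}^2\frac{dy}{(1+\mathrm ixy/s)^2}\,dx=\int\frac{4e^{-nx^2}}{1+4x^2/s^2}\,dx\in[0,2\pi s].$$

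A permutation has at most $\lfloor a/2\rfloor$ cycles of length at least two. So (11) has modulus $\lesssim s^a\ell^{\lfloor a/2\rfloor}$. Combining this with (6), the normalization in (7), and (10) gives $p(\eta)\lesssim s^{2a^2}\ell^{\lfloor a/2\rfloor}$. All upper bounds in Proposition IV.2 are now proved.

### D. Lower bounds on the return probability

By Lemma IV.1, it suffices to bound $p(C\eta)$ from below.

#### 1. Non-critical ranks

If $\|U-I\|\le\eta$, then $Q_\eta(U)=1$. By (F1), $p(\eta)\gtrsim s^{2k^2}$. This settles $k<a$.

For $k>a$, fix $V$. The set of $U\in K$ with $\|U-I\|\le s$ has measure $\gtrsim s^{k^2}$. On this set, $V^\dagger(\operatorname{Im}U)V$ lies in the Hermitian ball of radius $s$. That ball can be partitioned into at most $(C/s)^{a^2}$ pieces of diameter at most $\eta$. The preimage of some piece thus has measure $\gtrsim s^{k^2+a^2}$.

For $U_0$ and $U$ in this preimage, write

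$$I-U_0^\dagger U=(I-U_0^\dagger)+(I-U)-(I-U_0)^\dagger(I-U).$$

The Hermitian parts of the first two terms have norm at most $\eta/2$ each. After compression by $V$, the sum of their anti-Hermitian parts has norm at most $\eta$. The last term has norm at most $\eta$. Hence $\rho(V,U_0^\dagger UV)\le3\eta$. Fixing $U_0$ and using Haar invariance gives $p(3\eta)\gtrsim s^{k^2+a^2}$.

#### 2. The critical rank with $b\ge3$

Call an $a$-dimensional subspace *good* if the compression of $I-U$ to it has norm at most $C\eta$. With suitable constants, the column space of $Z$ is good whenever $Z^\dagger Z\ge c$ and $\|Z^\dagger(I-U)Z\|\le C\eta$.

For diagonal $0<g\le I$, the density of $gG$ is at most $(\det g)^{-2a}$ times that of $G$. After rescaling, we obtain for every diagonal $0<g\le C$,

$$Q_{C\eta}(U)\gtrsim(\det g)^{2a}\Pr[\text{the column space of }gG\text{ is good}]. \tag{12}$$

Let $k=a\ge2$ and $b\ge3$. Fix $\tau=s2^{-t}$ with $0\le t<\ell$. Require $\lceil a/2\rceil$ eigenphases of the environment unitary to lie in $(\tau/2,\tau]$, and the others in $[-\tau,-\tau/2)$. By Lemma II.1, this has probability $\gtrsim\tau^{a^2}$. The numbers $n_\pm$ of positive and negative eigenphases of $U$ are at least $b\lfloor a/2\rfloor\ge a$.

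Choose a diagonal $g\asymp1$ with $g\sin\Theta\,g=\tau(I_{n_+}\oplus-I_{n_-})$. Then $g(I-\cos\Theta)g\le C\eta$. Write $G=V|G|$, and let $B$ be as in (F4). The column space of $gG$ is good if $\|2B-I\|\le\eta/\tau$.

Since $\eta/\tau\le1/2$, the unnormalized density in (F4) is at least $4^{-D}$ on this event. It is at most $1$ on the whole domain $\|2B-I\|\le1$. The event thus has probability $\gtrsim(\eta/\tau)^{a^2}$. By (12), each of the $\ell$ disjoint choices of $t$ contributes $\gtrsim\eta^{a^2}$. So $p(C\eta)\gtrsim s^{2a^2}\ell$.

#### 3. Qubit outputs and binary measurements

**Lemma IV.5.** *Let $n=2a$ and $\eta\le\tau_j\le s$ for $j\le a$. Suppose the eigenphases of a unitary $U$ form pairs $\theta_j>0>\theta'_j$. Suppose each member of pair $j$ is designated either* small, *with modulus in $(\tau_j/2,\tau_j]$, or* large, *with modulus in $(\eta/(2\tau_j),\eta/\tau_j]$. If every pair has a small member, then*

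$$Q_{C\eta}(U)\gtrsim\frac{\eta^{a^2}}{\Pi(\tau)}\prod_{\text{large phases}}(\tau_j/s)^{2a}.$$

*Proof.* Order the $\tau_j$ decreasingly, and regard $\tau$ as a diagonal matrix. Choose $g$ with $g\sin\Theta\,g=\tau\oplus(-\tau)$. Its entries are $\asymp1$ at small phases and $\asymp\tau_j/s$ at large ones. In both cases $g(I-\cos\Theta)g\le C\eta$.

Split $G$ into two independent square blocks $G_1,G_2$. Each event $\|G_i-I\|\le1/4$ has probability $\gtrsim1$. Indeed, by (F3) the ball of radius $C$ has normalized Lebesgue measure at least $1/2$. Shrinking it to radius $1/4$ costs a factor $e^{-O(D)}$, and the Gaussian density on its translate is at least $e^{-2D}$.

On this event, the $j$th singular value of $H_i=G_i^\dagger\tau G_i$ is at most $2\tau_j$. Take a maximal $\eta$-separated set among the possible matrices $H_i$. The balls of radius $\eta/2$ around its points are disjoint, and their members have $j$th singular value at most $3\tau_j$. Comparing volumes with (F2) and Lemma II.1 shows that the set has $\lesssim\Pi(\tau)/\eta^{a^2}$ points.

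Assign each $H_i$ to a nearest point of this set. The $H_i$ are independent and identically distributed. By Cauchy–Schwarz, with probability $\gtrsim\eta^{a^2}/\Pi(\tau)$ both blocks are within $1/4$ of $I$ and $\|H_1-H_2\|\le2\eta$. In that case $\|G^\dagger g(I-U)gG\|\le C\eta$.

For each $j$, select the $j$th row of $G_1$ or $G_2$ that belongs to a small phase. These rows form a matrix within $1/2$ of $I$, so $G^\dagger g^2G\ge c$. The column space of $gG$ is therefore good, and (12) completes the proof. ∎

In both remaining cases $\kappa=\lfloor a/2\rfloor$. Choose integers $1\le t_1\le\dots\le t_\kappa\le\ell$. There are at least $\ell^\kappa/\kappa!\gtrsim\ell^\kappa$ choices. Below, *placing a phase at* $\pm\lambda$ means requiring it to lie in $\pm(\lambda/2,\lambda]$. Different choices of the $t_i$ will give disjoint events.

*Model (C), with $b=2$ and $k=a$.* Place eigenphases of the environment unitary at $\pm s2^{-t_i}$, and one more at $\eta$ if $a$ is odd. Let $\tau$ list each $s2^{-t_i}$ twice, together with $\eta$ if $a$ is odd. By Lemma II.1, this event has probability $\gtrsim\Pi(\tau)$.

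Each phase occurs twice in $U$. If $a$ is odd, reverse the sign of one copy of the extra phase, which changes $U$ by at most $2\eta$. Lemma IV.5 then applies with all phases small and gives $Q_{C\eta}(U)\gtrsim\eta^{a^2}/\Pi(\tau)$. Summing over the choices gives $p(C\eta)\gtrsim s^{2a^2}\ell^\kappa$.

*Model (M).* Place the eigenphases of the first block at $s2^{-t_i}$ and $s2^{t_i}$, and one more at $s$ if $a$ is odd. Place those of the second block at the negatives of these values. Put $z_t=\#\{i:t_i\ge t\}$. By Lemma II.1 and (8), this event has probability

$$\gtrsim s^{2a^2}2^{-\sum_t(4z_t^2-4az_t)}.$$

Pair the phase at $\pm s2^{-t_i}$, designated small, with the phase at $\mp s2^{t_i}$, designated large. If $a$ is odd, pair the two extra phases and designate both small. Then $\tau$ lists each $s2^{-t_i}$ twice, together with $s$ if $a$ is odd. By (8), $\Pi(\tau)=s^{a^2}2^{-\sum_t4z_t^2}$. The large phases contribute $2^{-4a\sum_tz_t}$. Lemma IV.5 thus gives

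$$Q_{C\eta}(U)\gtrsim s^{a^2}2^{\sum_t(4z_t^2-4az_t)}.$$

Each choice contributes $\gtrsim s^{3a^2}$, so $p(C\eta)\gtrsim s^{3a^2}\ell^\kappa$. This completes the proof of Proposition IV.2. ∎

## V. Proofs of the applications

In this section constants may depend on the dimensions. We use two standard facts [23]. A bounded semialgebraic set of dimension $\nu$ has packing and covering numbers $\Theta(t^{-\nu})$ as $t\to0$. A semialgebraic surjection has a semialgebraic section, whose image has the dimension of the target.

The Choi operators of either class form a bounded semialgebraic set of dimension $\nu$. For measurements this is immediate. In (C), the Kraus operators of $G|G|^{-1}$ are almost surely linearly independent, since $k\le ab$. So $K$ acts freely on a dense open subset of $\mathsf S$, and the dimension is $\dim\mathsf S-k^2=\nu$.

*Proof of Corollary I.3.* Items 1 and 2 follow from Theorem III.1, Lemma IV.1 and Proposition IV.2.

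For item 3, suppose $\rho(V,W)\le1/(18N)$. Telescoping gives $\|I-(V^\dagger W)^{\otimes N}\|\le1/18$. The purified outputs on any input then have overlap at least $17/18$, and hence trace distance at most $1/3$. So the label of a nearest point in a largest $1/(18N)$-packing is a classical program of the claimed size.

Conversely, take $M_N^{\rm par}$ channels identified by a parallel strategy, and replace the queries by the programmed device. This identifies their program states with probability at least $1/3$. But $M$ equiprobable states in dimension $R$ can be identified with probability at most $R/M$. Hence $R\ge M_N^{\rm par}/3$.

For item 4, regard the normalized Choi states $\sigma_V$ as channels with a one-dimensional input, and apply Theorem III.1 to this class. By Uhlmann's theorem, its distance $\rho$ equals $1-\mathrm{Fid}$, where $\mathrm{Fid}$ is the root fidelity. The Fuchs–van de Graaf inequality and monotonicity of fidelity give

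$$\tfrac18\|\sigma_V-\sigma_W\|_1^2\le1-\mathrm{Fid}(\sigma_V,\sigma_W)\le\tfrac12\|V-W\|^2.$$

The first inequality gives an $\eta$-packing of size $\Omega(\eta^{-\nu/2})$. The second, applied on a semialgebraic section of $V\mapsto\sigma_V$, shows that every $\eta$-packing has size $O(\eta^{-\nu/2})$. Taking $\eta=\Theta(1/N)$ proves the claim. ∎

*Proof of Corollary I.4.* All norms on Choi operators are equivalent in fixed dimension. So a largest diamond-norm $\varepsilon$-packing has size $\Theta(\varepsilon^{-\nu})$. Equating this with $\Theta(N^\gamma\log^\kappa N)$ gives the stated value of $N$. ∎
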